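# Admissible coefficients of varying-coefficient expectile autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for the varying-coefficient expectile model assumes stationary returns with finite variance, yet the model fixes only one conditional expectile. This paper asks which coefficients can describe the conditional $\theta$-expectile of some stationary series with positive conditional densities and a finite moment of order $r>1$. The answer involves an explicit constant $c_r$, with $c_2=1/\{2\sqrt{\theta(1-\theta)}\}$. For asymptotically linear one-lag models with an exogenous Markov effect modifier whose transition density is bounded above and below, we give a spectral criterion that is exact away from its boundary. For any number of lags, bounded coefficients and an exogenous modifier, finite variance limits the sum of the positive Lyapunov exponents to $\log c_2$. With constant coefficients, the arguments of the characteristic roots matter as well as their moduli. Real roots above one are impossible. A configuration with no positive root can be dilated by the factor $(c_r/b)^{1/d}$, up to an additive constant, where $d$ and $b$ come from a linear program. For a complex pair at angle $\omega$, $d=\lfloor\pi/\omega\rfloor+2$. With $p$ lags and finite variance, the supremum of the product of the explosive moduli is asymptotic to $c_2^{p/(p+1)}$ as $\theta\to0$.

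**Key words:** expectile, Lyapunov exponent, Mahler measure, stationarity, value at risk, varying-coefficient model

## 1 Introduction

Expectiles (Newey and Powell, 1987) measure downside risk in a way that responds to the size of losses. Kuan et al. (2009) modeled the expectile of a return as a function of past returns, and Xie et al. (2013) let the coefficients vary with an effect modifier. The theory of Xie et al. assumes a stationary, mixing series with finite variance. They support the mixing assumption with the conditions of Chen and Tsay (1993), which concern a model with i.i.d. errors of positive density.

An expectile model, however, does not specify a process. Infinitely many conditional distributions share a given expectile, so the same coefficients may be explosive under one error law and stable under another. This raises the question of what the parameter space is. For which coefficients does *any* series satisfy both the model and the standing assumptions? Outside this set the asymptotic theory is vacuous. A coefficient that is possible only when high moments are infinite reveals heavy tails, whatever the error law.

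Earlier stability results take the error law as given. Petruccelli and Woolford (1984) found the ergodic region of the first-order threshold autoregression, and Cline and Pu (2004) gave sharp conditions for threshold AR-ARCH models. Koenker and Xiao (2006) showed that explosive slopes at some quantiles are compatible with stationarity. To our knowledge, the parameter space of an expectile autoregression, with the error law left free, has not been determined.

We treat the question as a control problem. If $\theta<1/2$, an error with zero $\theta$-expectile has a nonnegative mean proportional to its mean absolute size. Volatility therefore acts as a noisy control that can push only upwards. Two lines of work are close to this view.

* For controls of either sign under multiplicative noise, scalar thresholds were found by Athans et al. (1977) and Ranade and Sahai (2019). For vector systems, the mean-square threshold of Elia (2005) depends only on the product of the moduli of the unstable roots. Our Theorem 2 adapts the volume argument behind such bounds (see also Nair and Evans, 2004).
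* For noiseless one-signed controls, Brammer (1972) and Evans and Murthy (1977) identified positive eigenvalues as the obstruction. We borrow their use of invariant cones.

Here both features are present, and neither criterion is correct. Theorems 3 and 4 show that the threshold is set by the least degree of a certain multiple of the autoregressive polynomial, and that the product bound loses the exponent $1/(p+1)$.

The paper is arranged as follows. Section 2 defines admissibility, Section 3 states the results, and Section 4 gives examples. All theorems are proved in the Appendix.

## 2 Model Specification and Admissibility

### 2.1 Model Framework

The $\theta$-expectile $\nu_\theta(X)$ is the solution $\nu$ of $\theta E(X-\nu)^+=(1-\theta)E(X-\nu)^-$, where $x^\pm=\max(\pm x,0)$. Since $\nu_\theta(X)=-\nu_{1-\theta}(-X)$, we take $0<\theta\le1/2$, and write $\kappa=(1-\theta)/\theta$.

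Let $(Y_t,U_t)_{t\in\mathbb Z}$ be strictly stationary. Put $\mathbf X_t=(Y_t,\dots,Y_{t-p+1})^T$ and $\mathcal F_{t-1}=\sigma(Y_s,s<t;\ U_s,s\le t)$. The model is

$$\nu_\theta(Y_t\mid\mathcal F_{t-1})=m(U_t,\mathbf X_{t-1}).\tag{2.1}$$

The leading case is

$$m(U_t,\mathbf X_{t-1})=a_0(U_t)+\sum_{j=1}^pa_j(U_t)Y_{t-j},\tag{2.2}$$

with bounded measurable $a_j$. The error $\varepsilon_t=Y_t-m(U_t,\mathbf X_{t-1})$ satisfies

$$E(\varepsilon_t\mid\mathcal F_{t-1})=(1-\kappa^{-1})E(\varepsilon_t^+\mid\mathcal F_{t-1})\ge0.\tag{2.3}$$

Fix the law of $(U_t)$ and $r\in(1,\infty)$. We call $m$ **$r$-admissible** if some stationary process satisfies (2.1), $E|Y_t|^r<\infty$, and conditions (A.1) and (A.2) of the Appendix. These require $U$ to be exogenous and the conditional density of $Y_t$ to be positive. We call $m$ **strongly $r$-admissible** if the process can also be chosen geometrically $\beta$-mixing, hence $\alpha$-mixing, with a bounded conditional density.

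### 2.2 The Critical Constant

With $q=r/(r-1)$, define

$$c_r=\max_{0\le v\le1}\frac{(1-v+v\kappa^q)^{1/q}}{1-v+v\kappa}.\tag{2.4}$$

By Lemma A.1, $c_r$ is the largest value of $-\nu_\theta(X)/\|X\|_r$. At $\theta=1/2$ it equals one. For $\theta<1/2$ it decreases continuously from $\kappa$ to one as $r$ increases from one to infinity. Also,

$$\tfrac12\kappa^{1/r}\le c_r\le\kappa^{1/r},\qquad c_2=\frac1{2\sqrt{\theta(1-\theta)}}.$$

At $\theta=0.10$, $0.05$ and $0.01$, $c_2$ equals $1.667$, $2.294$ and $5.025$.

## 3 Admissible Coefficients

### 3.1 Models with One Lag

Let $p=1$ and $\operatorname{sgn}0=+$. Suppose there are bounded measurable functions $a_+,a_-$ such that, for each $\eta>0$ and some $C_\eta$,

$$|m(u,y)-a_{\operatorname{sgn}y}(u)\,y|\le\eta|y|+C_\eta\quad\text{for all }u,y.\tag{3.1}$$

The coefficient may thus depend on both $U_t$ and $Y_{t-1}$. Starting from a sign $s_0$, define

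$$s_t=s_{t-1}\operatorname{sgn}a_{s_{t-1}}(U_t),\qquad R_t=|a_{s_{t-1}}(U_t)|\times\begin{cases}1,&s_t=+,\\1/c_r,&s_t=-.\end{cases}$$

Let $\mathbf B_n$ be the $2\times2$ matrix with entries $E\{R_1^r\cdots R_n^rI(s_n=s')\mid s_0=s\}$.

**Theorem 1** (*One lag*) *Assume (3.1) and the Markov condition (A.3). Then $\varrho_r=\lim_n\|\mathbf B_n\|^{1/n}$ exists. If $\varrho_r<1$, $m$ is strongly $r$-admissible. If $\varrho_r>1$, it is not $r$-admissible.*

For i.i.d. $U_t$, $\mathbf B_n=\mathbf B_1^n$, so $\varrho_r$ is the spectral radius of $\mathbf B_1$. For constant slopes each row of $\mathbf B_1$ has at most one nonzero entry, which gives the following.

**Corollary 1** *Under the conditions of Theorem 1, let $a_+$ and $a_-$ be constants. Then $m$ is strongly $r$-admissible if*

$$a_+<1,\qquad a_-<c_r,\qquad a_+a_-<c_r,$$

*and it is not $r$-admissible if any of these inequalities is strictly reversed.*

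**Remark 1:** At $\theta=1/2$ this is the region of Petruccelli and Woolford (1984). If $0\le a_+<1<a_-<\kappa$, the supremum of the attainable moment orders is the solution $r$ of $c_r=a_-$.

### 3.2 Varying Coefficients with Several Lags

Let $\mathbf A_t$ be the companion matrix of (2.2), so that $\mathbf X_t=\mathbf A_t\mathbf X_{t-1}+\{a_0(U_t)+\varepsilon_t\}\mathbf e_1$. Let $\gamma_1\ge\dots\ge\gamma_p$ be the Lyapunov exponents of $\mathbf A_n\cdots\mathbf A_1$.

**Theorem 2** (*Lyapunov exponents*) *If (2.2) is $r$-admissible, then $\gamma_1\le\log c_r$. If it is 2-admissible, then $\sum_i\gamma_i^+\le\log c_2$.*

In particular, if $\gamma_1>0$, every process satisfying (2.1), (2.2), (A.1) and (A.2) has an infinite moment of some order.

### 3.3 Constant Coefficients with Several Lags

Now let there be no modifier. Fix any intercept $a_0$, and identify the model with

$$\phi(z)=1-a_1z-\dots-a_pz^p,\qquad a_p\ne0.$$

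Its characteristic roots $\lambda_1,\dots,\lambda_p$ are the reciprocals of the zeros of $\phi$. Passing to $\phi(\lambda z)$ multiplies them all by $\lambda$.

Consider the multiples of $\phi$ of the form

$$1-\mu(z),\qquad\mu(z)=\mu_1z+\dots+\mu_dz^d,\quad\mu_j\ge0.\tag{3.2}$$

They exist when $\phi$ has no positive zero (Lemma A.3). Let $d$ be their least degree, and let $b$ be the least value of $\mu_d$ at that degree. Then $b$ is the value of a feasible linear program, and $b>0$ by the minimality of $d$.

**Theorem 3** (*Dilation threshold*)

*(a) If $\phi$ has a zero in $(0,1)$, it is not $r$-admissible for any $\theta$ and $r$.*

*(b) Suppose $\phi$ has no positive zero. There is a constant $C$, depending only on $\phi$, such that for all $\theta\in(0,1/2]$, $r>1$ and $\lambda>0$:*

* *$\phi(\lambda z)$ is strongly $r$-admissible if $\lambda<(c_r/b)^{1/d}-C$;*
* *$\phi(\lambda z)$ is not $r$-admissible if $\lambda>(c_r/b)^{1/d}+C$.*

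*Moreover, $\phi(\lambda z)$ is strongly $r$-admissible whenever $\mu(\lambda)<c_r$ for some multiple of the form (3.2), of any degree.*

Every polynomial (3.2) with $\mu\neq 0$ has a positive zero, so $d\ge p+1$. The next theorem solves exactly a family with $d=p+1$, and shows that this family is asymptotically extremal. Write $M(\phi)=\prod_i\max(1,|\lambda_i|)$ for the Mahler measure, and $M_p$ for its supremum over 2-admissible polynomials of degree $p$.

**Theorem 4** (*Largest explosive product*)

*(a) For $\lambda>0$, the polynomial $1+\lambda z+\dots+\lambda^pz^p$ is strongly $r$-admissible if $\lambda^{p+1}<c_r$, and is not $r$-admissible if $\lambda^{p+1}>c_r$.*

*(b) For all $p$ and $\theta\in(0,1/2]$,*

$$c_2^{p/(p+1)}\le M_p\le\min\Big\{c_2,\ \big(c_2^{1/(p+1)}+4\big)^p\Big\}.$$

Thus $M_p\sim c_2^{p/(p+1)}$ as $\theta\to0$. Also $M_p\to c_2$ as $p\to\infty$, so the second bound of Theorem 2 cannot be improved uniformly in $p$.

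**Remark 2:** We do not settle the boundary $\varrho_r=1$, or the exact region for general $p\ge2$ at a fixed level. The upper bound of Theorem 3(b) is informative mainly for small $\theta$. Whether $M_p=c_2^{p/(p+1)}$ holds exactly for $p\ge2$ is left open.

## 4 Examples

**Example 1.** Take $\theta=0.05$ and $r=2$. By Corollary 1, apart from endpoints, the model $a_0+aY_{t-1}$ is admissible exactly when $-\sqrt{c_2}<a<1$, where $\sqrt{c_2}\approx1.515$. The absolute value model $a_0-a|Y_{t-1}|$, $a\ge0$, is admissible for $a<c_2\approx2.294$. Above that value every stationary series with positive conditional densities that obeys it has infinite variance.

**Example 2.** Let $\phi(z)=1-2z\cos\omega+z^2$ with $0<\omega<\pi$. Then $\phi$ divides $1-\mu$ exactly when $\mu(e^{i\omega})=1$.

Put $k=\lfloor\pi/\omega\rfloor+1$. The angles $\omega,\dots,k\omega$ lie in a subinterval of $(0,2\pi)$ of length at most $\pi$, so the cone generated by $e^{i\omega},\dots,e^{ik\omega}$ misses $1$. If $(k+1)\omega\le2\pi$, then $1$ lies in the cone of $e^{i\omega}$ and $e^{i(k+1)\omega}$. Otherwise it lies in the cone of $e^{ik\omega}$ and $e^{i(k+1)\omega}$. Hence

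$$d=\lfloor\pi/\omega\rfloor+2.$$

Under finite variance, the largest modulus of the pair is of order $\theta^{-1/(2d)}$ as $\theta\to0$. The exponent is a step function of the frequency: $1/6$ for periods $2\pi/\omega$ in $(2,4)$, $1/8$ for periods in $[4,6)$, and so on.

**Example 3.** Design 3 of Xie et al. (2013) has $p=2$, $a_1=\sin\Theta_t$ and $a_2=\cos\Theta_t$, with $\Theta_t$ i.i.d. uniform on $(0,L)$ and $L=3\sqrt2\pi$. Let the intercept $a_0$ be constant.

*At $\theta=1/2$ these coefficients are not 2-admissible.* Direct integration shows that $Ea_1$, $Ea_2$ and $Ea_1a_2$ are positive and that $Ea_1+Ea_2<1$. Suppose $v=EY_t^2<\infty$. Then $\bar y=EY_t$ has the sign of $a_0$. The moment $g=EY_tY_{t-1}$ solves $g=a_0\bar y+vEa_1+gEa_2$, so $g\ge0$. Since $a_1^2+a_2^2=1$,

$$v=a_0^2+2a_0\bar y\,E(a_1+a_2)+v+2g\,Ea_1a_2+E\varepsilon_t^2>v,$$

a contradiction. The series in that design therefore does not satisfy the assumption $EY^2<\infty$.

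*At $\theta\le1/4$ the same coefficients are strongly 2-admissible.* Put $m_0=x_1\sin\Theta+x_2\cos\Theta$, and take $W$ from Lemma A.1. Splitting $(0,L)$ into two full periods and a remainder, and using $c_2^{-2}\le3/4$, gives

$$E(m_0^+-m_0^-W)^2\le\Big\{\frac{4\pi}{L}\cdot\frac7{16}+1-\frac{4\pi}L\Big\}|\mathbf x|^2\le0.47|\mathbf x|^2.$$

Lemma A.2 then applies with $\sigma=m_0^-$, $N^2=x_1^2+x_2^2/2$ and $\alpha^2=0.97$.

## Appendix: Assumptions and proofs of technical results

**Assumptions:**

(A.1) $(U_t)$ is stationary and ergodic, with values in a standard Borel space. For each $t$, $(U_s)_{s>t}$ and $(Y_s)_{s\le t}$ are conditionally independent given $(U_s)_{s\le t}$.

(A.2) The conditional law of $Y_t$ given $\mathcal F_{t-1}$ has an everywhere positive Lebesgue density.

(A.3) $(U_t)$ is a Markov chain with stationary law $P_0$, and its kernel satisfies $\delta P_0\le P(u,\cdot)\le\delta^{-1}P_0$ for some $\delta>0$ and all $u$.

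Condition (A.3) is used only where stated. It holds trivially when there is no modifier. We write $\nu=\nu_\theta$, and $c=c_r$ for the moment order under consideration.

**Lemma A.1** *The functional $\nu$ is monotone, and $|\nu(X)-\nu(X')|\le\kappa E|X-X'|$. Furthermore,*

$$\nu(X)^+\le\|X^+\|_r,\qquad\nu(X)^-\le c\|X^-\|_r.$$

*There is a positive variable $W$, taking at most two values, with $\nu(1-W)=0$ and $\|W\|_r=1/c$.*

**Proof of Lemma A.1:** We use the known dual representation of expectiles (Bellini et al., 2014). Let $w^*$ equal $\theta$ on $\{X>\nu(X)\}$ and $1-\theta$ elsewhere. Every random $w\in[\theta,1-\theta]$ satisfies $w\{X-\nu(X)\}\ge w^*\{X-\nu(X)\}$, and the right side has mean zero. Hence $\nu(X)=\min_wE(wX)/Ew$.

This gives monotonicity, the Lipschitz bound and $\nu(X)\le EX$. The variable $Z=w^*/Ew^*$ has $\|Z\|_q\le c$ by (2.4), so $-\nu(X)\le E(ZX^-)\le c\|X^-\|_r$.

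If $\theta=1/2$, take $W=1$. Otherwise let $Z$ have mean one and two values in the ratio $\kappa$, the larger having the probability that attains (2.4). Put $W=Z^{q-1}/EZ^q$. Then $\|W\|_r=1/c$ and $E\{Z(1-W)\}=0$. Since $W>1$ exactly where $Z$ takes its larger value, $\nu(1-W)=0$. □

**Lemma A.2** *Assume (A.3). Let $m$ and $\sigma\ge0$ be measurable functions of $(u,\mathbf x)$ that are bounded, uniformly in $u$, on bounded sets of $\mathbf x$. Let $N(u,\mathbf x)$ be measurable and uniformly Lipschitz in $\mathbf x$, with $C^{-1}|\mathbf x|\le N\le C|\mathbf x|$. For $U'\sim P(u,\cdot)$ independent of $W$, put*

$$\tilde{\mathbf x}=\big(m(U',\mathbf x)+\sigma(U',\mathbf x)(1-W),\ x_1,\dots,x_{p-1}\big)^T.$$

*If $\|N(U',\tilde{\mathbf x})\|_r\le\alpha N(u,\mathbf x)+C$ for some $\alpha<1$ and all $(u,\mathbf x)$, then $m$ is strongly $r$-admissible.*

**Proof of Lemma A.2:** Let $W_t$ be copies of $W$ and $\zeta_t$ be standard normal, all independent of each other and of $U$. Put $g(\sigma)=\nu\{\sigma(1-W)+\zeta\}$. By Lemma A.1, $g$ is continuous and $|g|\le\kappa E|\zeta|$. Define

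$$Y_t=m+\sigma(1-W_t)+\zeta_t-g(\sigma),$$

with $m$ and $\sigma$ evaluated at $(U_t,\mathbf X_{t-1})$. The conditional expectile is $m$. The conditional density is a mixture of unit-variance normal densities, so it is positive and bounded.

The pair $(U_t,\mathbf X_t)$ is a Markov chain. By Minkowski's inequality, $V=1+N^r$ satisfies $E(V_t\mid U_{t-1},\mathbf X_{t-1})\le\alpha'V_{t-1}+C'$ for some $\alpha'<1$. On any sublevel set of $V$, the $p$-step and $(p+1)$-step kernels dominate a positive multiple of $P_0\otimes\text{Leb}|_{[-1,1]^p}$. So the chain is irreducible and aperiodic, and these sets are small.

Theorem 16.0.1 of Meyn and Tweedie (1993) now gives a stationary law under which $V$ is integrable, and a total variation distance to it of at most $C''V(u,\mathbf x)\rho^n$ after $n$ steps, with $\rho<1$. Integrating this bound gives geometric $\beta$-mixing. The stationary chain satisfies (A.1) because $U$ evolves autonomously. □

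**Proof of Theorem 1.** On bounded measurable functions define

$$Kf(u,s)=E\{R_1^rf(U_1,s_1)\mid U_0=u,\ s_0=s\}.$$

If $f\ge0$ depends only on $s$, (A.3) gives

$$\delta\mathbf B_nf\le K^nf\le\delta^{-1}\mathbf B_nf.\tag{5.1}$$

So $\varrho_r$ exists and is the spectral radius of $K$. Iterating (5.1) gives $K^{kn}1\le\delta^{-k}\mathbf B_n^k1$. Hence the spectral radius of $\mathbf B_n$ is at least $\delta\varrho_r^n$. For bounded $f\ge0$, write $N_f(u,y)=f(u,\operatorname{sgn}y)^{1/r}|y|$.

Suppose $\varrho_r<1$. Then $f=\sum_{n\ge0}K^n1$ is bounded, $f\ge1$, and $Kf=f-1\le\alpha^rf$ for some $\alpha<1$. Put $m_0=a_{\operatorname{sgn}y}(U')y$ and $\sigma=m_0^-$. Then $m_0+\sigma(1-W)=m_0^+-m_0^-W$, and

$$\|N_f(U',m_0^+-m_0^-W)\|_r=N_{Kf}(u,y)\le\alpha N_f(u,y).$$

By (3.1), replacing $m_0$ by $m$ in $m_0+\sigma(1-W)$ adds at most $\|f\|_\infty^{1/r}(\eta N_f+C_\eta)$. For small $\eta$, Lemma A.2 applies.

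Suppose $\varrho_r>1$ and that $m$ is $r$-admissible. Choose $n$ such that $\delta\mathbf B_n$ has spectral radius above one. Replace $|a_s|$ by $(|a_s|-\eta)^+$ in $R_t$, leaving the signs $s_t$ unchanged, and call the resulting objects $R_t^\eta$ and $K_\eta$. For small $\eta>0$ that spectral radius still exceeds one. By (5.1), a Perron vector gives a nonzero $f\ge0$, depending only on $s$, with $K_\eta^nf\ge\beta^rf$ and $\beta>1$.

Take $s_{t-1}=\operatorname{sgn}Y_{t-1}$. By (3.1),

$$\{s_tm(U_t,Y_{t-1})\}^+\ge(|a_{s_{t-1}}(U_t)|-\eta)^+|Y_{t-1}|-C_\eta.$$

Lemma A.1 then gives, for each bounded $g\ge0$,

$$E\{N_g(U_t,Y_t)^r\mid\mathcal F_{t-1}\}^{1/r}\ge g(U_t,s_t)^{1/r}\big(R_t^\eta|Y_{t-1}|-C_\eta\big).$$

Let $E_0$ be an event of positive probability determined by $Y_0$, and let $\|\cdot\|$ be the $L^r$ norm conditional on $E_0$. By (A.1), (A.3) and Minkowski's inequality, for $t\ge1$,

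$$\|N_g(U_t,Y_t)\|\ge\|N_{K_\eta g}(U_{t-1},Y_{t-1})\|-C_\eta\|g\|_\infty^{1/r}.$$

Thus $\xi_k=\|N_f(U_{kn},Y_{kn})\|$ satisfies $\xi_{k+1}\ge\beta\xi_k-C$, with $C$ independent of $E_0$. By (A.2) we can choose $E_0$ so that $\xi_0>C/(\beta-1)$, and then $\xi_k\to\infty$. But stationarity gives $\xi_k^r\le\|f\|_\infty E|Y_0|^r/\Pr(E_0)$, a contradiction. □

**Proof of Theorem 2.** Let $\mathcal G=\sigma(U_s,s\in\mathbb Z)$. By (A.1), adding $\mathcal G$ to $\mathcal F_{t-1}$ does not change the conditional law of $Y_t$. Fix $k\le p$, and suppose that $k=1$ or $r=2$.

For $\mathbf h\in\mathbb R^k$, let $\mathbf D(\mathbf h)$ multiply the direction $\mathbf h$ by $1/c$ and fix its orthogonal complement, with $\mathbf D(0)=\mathbf I$. If $\nu(\varepsilon)=0$, Lemma A.1 applied to the component along $\mathbf h$ gives

$$E|\mathbf y+\mathbf h\varepsilon|^r\ge|\mathbf D(\mathbf h)\mathbf y|^r.\tag{5.2}$$

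Let the rows of $\mathbf L_n$ be the first $k$ left singular vectors of $\mathbf A_n\cdots\mathbf A_1$, and let $S_n$ be the product of its $k$ largest singular values. Set $\mathbf f_n=0$ and define backwards

$$\mathbf D_t=\mathbf D(\mathbf L_t\mathbf e_1),\qquad\mathbf L_{t-1}=\mathbf D_t\mathbf L_t\mathbf A_t,\qquad\mathbf f_{t-1}=\mathbf D_t\{\mathbf f_t-a_0(U_t)\mathbf L_t\mathbf e_1\}.$$

All of these are $\mathcal G$-measurable. Applying (5.2) $n$ times,

$$E(|\mathbf X_n|^r\mid\mathcal G)\ge E(|\mathbf L_0\mathbf X_0-\mathbf f_0|^r\mid\mathcal G)\ge\Delta\|\mathbf L_0\|^r,$$

where $\Delta=\inf_{|\mathbf v|=1,\,x\in\mathbb R}E(|\mathbf v^T\mathbf X_0-x|^r\mid\mathcal G)$. We have $\Delta>0$ because $\mathbf X_0$ has a density given $\mathcal G$.

Since $\det\mathbf D_t\ge1/c$, we have $\|\mathbf L_0\|^k\ge c^{-n}S_n$. By stationarity and the Borel–Cantelli lemma, $E(|\mathbf X_n|^r\mid\mathcal G)\le n^2$ eventually, almost surely. Therefore

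$$\gamma_1+\dots+\gamma_k=\lim_n n^{-1}\log S_n\le\log c.\qquad\square$$

**Lemma A.3** *Let $\mathbf T$ be an invertible real matrix with no positive eigenvalue. A convex cone with nonempty interior that $\mathbf T$ maps into itself is the whole space. Consequently, a polynomial $\phi$ with $\phi(0)=1$ and no positive zero has a multiple of the form (3.2).*

**Proof of Lemma A.3:** Otherwise the dual cone is nonzero, closed, pointed and invariant under $\mathbf T^T$. Brouwer's theorem on a compact base of it gives a positive eigenvalue. For the last claim, apply the first to multiplication by $z$ on $\mathbb R[z]/(\phi)$ and the cone generated by $z,z^2,\dots$. This cone must contain $1$. □

**Lemma A.4** *If $\phi$ has no positive zero and has a multiple (3.2) with $\mu(1)<c$, then $\phi$ is strongly $r$-admissible.*

**Proof of Lemma A.4:** Here $d$ denotes the degree of the given multiple. Let $\mathbf A$ be the companion matrix, and put $\mathbf v_j=-\mathbf A^{-j}\mathbf e_1$. Since $\phi(\mathbf A^{-1})=0$, we have $\mathbf v_0=\sum_j\mu_j\mathbf v_j$.

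The cone generated by $\mathbf v_1,\dots,\mathbf v_d$ is therefore invariant under $\mathbf A$. It contains the basis $\mathbf v_1,\dots,\mathbf v_p$, so it equals $\mathbb R^p$ by Lemma A.3. Choose $\beta>1$ with $\mu(\beta)\le c$, and set

$$N(\mathbf x)=\min\Big\{\sum_{j=1}^d\beta^jt_j:\ \mathbf x=\sum_{j=1}^dt_j\mathbf v_j,\ t_j\ge0\Big\}.$$

This function is finite, sublinear and positive away from zero. Hence it is Lipschitz and comparable to $|\mathbf x|$.

Let $\sigma(\mathbf x)$ be the least value of $t_1$ among the minimizers. It is lower semicontinuous and at most $N(\mathbf x)$. For a minimizer with $t_1=\sigma(\mathbf x)$,

$$\tilde{\mathbf x}=a_0\mathbf e_1+t_1W\mathbf v_0+\sum_{j\ge2}t_j\mathbf v_{j-1}.$$

Since $N(\mathbf v_0)\le\mu(\beta)\le c$ and $\|W\|_r=1/c$,

$$\|N(\tilde{\mathbf x})\|_r\le N(a_0\mathbf e_1)+t_1+\sum_{j\ge2}\beta^{j-1}t_j=N(a_0\mathbf e_1)+\beta^{-1}N(\mathbf x).$$

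Lemma A.2 completes the proof. □

**Lemma A.5** *Let $\phi$ be $r$-admissible. Let $(k_j)_{j\ge0}$ be a real, absolutely summable sequence with $k_0>0$ and $k_j=\sum_{i=1}^pa_ik_{j+i}$ for all $j\ge0$. Then some $k_j$ is negative, and*

$$k_0\le\sum_{j\ge1}(k_j^-+c\,k_j^+).\tag{5.3}$$

**Proof of Lemma A.5:** The series $T=\sum_{j\ge0}k_j\varepsilon_{t+j}$ converges absolutely in $L^r$. On substituting $\varepsilon_s=Y_s-a_0-\sum_ia_iY_{s-i}$, the recursion cancels every $Y_s$ with $s\ge t$. So $T$ is an affine function of $\mathbf X_{t-1}$, in which $Y_{t-p}$ has the coefficient $-a_pk_0\ne0$.

If all $k_j\ge0$, then $T=E(T\mid\mathcal F_{t-1})\ge0$ by (2.3). This contradicts (A.2).

Next put $m_j=E(\varepsilon_{t+j}\mid\mathcal F_t)$ for $j\ge1$. By (2.3), $m_j\ge0$ and $\|m_j\|_r\le\|\varepsilon_t^+\|_r$. Conditioning the series on $\mathcal F_t$ gives

$$k_0\varepsilon_t=T+R,\qquad R=-\sum_{j\ge1}k_jm_j.$$

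Since $\nu(\varepsilon_t\mid\mathcal F_{t-1})=0$, we have $T=-\nu(R\mid\mathcal F_{t-1})$. Thus $k_0\varepsilon_t^+\le R^++\nu(R\mid\mathcal F_{t-1})^-$, and Lemma A.1 yields

$$k_0\|\varepsilon_t^+\|_r\le\|R^+\|_r+c\|R^-\|_r\le\|\varepsilon_t^+\|_r\sum_{j\ge1}(k_j^-+c\,k_j^+).$$

By (A.2), $\|\varepsilon_t^+\|_r>0$, and (5.3) follows. □

**Proof of Theorem 3.** If $\phi(z_0)=0$ with $0<z_0<1$, the sequence $k_j=z_0^j$ contradicts Lemma A.5. This proves (a).

The last claim of (b) is Lemma A.4 applied to $\phi(\lambda z)$ and $\mu(\lambda z)$. The optimal $\mu$ satisfies $\mu(\lambda)\le b(\lambda+C)^d$ for some $C=C(\phi)$, which gives the first claim.

For the second claim, linear programming duality provides a linear functional $\ell$ on $\mathbb R[z]/(\phi)$ with

$$\ell(1)=b,\qquad\ell(z^j)\le0\quad(1\le j<d),\qquad\ell(z^d)\le1.$$

Choose $Q=Q(\phi)$ with $|\ell(z^j)|\le Q^j$ for $j\ge1$. Suppose that $\phi(\lambda z)$ is $r$-admissible and $\lambda\ge\max(2Q,4Q/b)$. Since $\ell(z^j\phi)=0$, the sequence $k_j=\lambda^{-j}\ell(z^j)$ satisfies the recursion of Lemma A.5 for $\phi(\lambda z)$. Therefore

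$$b\le\frac{2Q}\lambda+\frac c{\lambda^d}\Big(1+\frac{2Q^{d+1}}\lambda\Big).$$

Hence $\lambda^d\le(c/b)(1+C/\lambda)$ for some $C=C(\phi)$, and so

$$(c/b)^{1/d}\ge\frac{\lambda^2}{\lambda+C}\ge\lambda-C.$$

Enlarging $C$ covers the smaller values of $\lambda$. □

**Proof of Theorem 4.** (a) Sufficiency is Lemma A.4 with $\mu(z)=(\lambda z)^{p+1}$.

For necessity, shift $Y$ by a constant so that $\varepsilon_t=\sum_{j=0}^p\lambda^jY_{t-j}$. For $0\le i\le p$, put

$$S_t^i=\sum_{j=0}^{i-1}\lambda^jY_{t-j},\qquad\tau_t^i=S_t^i-\min_{0\le l\le p}S_t^l\ge0,$$

where $S_t^0=0$. With $\eta_t=Y_t+\lambda\min_lS_{t-1}^l-\min_lS_t^l$, we have

$$\tau_t^{i+1}=\lambda\tau_{t-1}^i+\eta_t\quad(0\le i<p),\qquad\tau_t^0=\lambda\tau_{t-1}^p+\eta_t-\varepsilon_t.$$

We claim that

$$E(\tau_t^{i+1}\mid\mathcal F_{t-1})\ge\lambda\tau_{t-1}^i\quad(0\le i<p),\qquad c\,E\{(\tau_t^0)^r\mid\mathcal F_{t-1}\}^{1/r}\ge\lambda\tau_{t-1}^p.$$

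At least one $\tau_{t-1}^l$ vanishes, so there are two cases.

* If $\tau_{t-1}^l=0$ for some $l<p$, then $\eta_t=\tau_t^{l+1}\ge0$, which gives the first inequality. Also $-\tau_t^0\le\varepsilon_t-\lambda\tau_{t-1}^p$, so Lemma A.1 gives the second.
* If $\tau_{t-1}^p=0$, the second inequality is trivial. The first holds because $\eta_t=\tau_t^0+\varepsilon_t$ has a nonnegative conditional mean by (2.3).

Taking $L^r$ norms and using stationarity gives $c\|\tau^0\|_r\ge\lambda^{p+1}\|\tau^0\|_r$. Since $\tau_t^0\ge Y_t^-$, this norm is positive. Hence $\lambda^{p+1}\le c$.

(b) The polynomial in (a) has $M=\max(1,\lambda)^p$, which gives the lower bound. Theorem 2 gives $M_p\le c_2$.

For the remaining bound, let $\phi$ be 2-admissible. Put $g_t=\theta\varepsilon_t^+-(1-\theta)\varepsilon_t^-$, a martingale difference, and define

$$H(z)=\sum_{j\ge0}h_jz^j,\qquad h_j=\frac{E\varepsilon_{t+j}g_t}{E\varepsilon_tg_t}.$$

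Then $H(0)=1$, and $H$ has three further properties.

*First, $H$ vanishes at the zeros of $\phi$ in the open unit disc, with multiplicity.* Since $Eg_t=0$ and $EY_{t+j}g_t=0$ for $j<0$,

$$H(z)\,E\varepsilon_tg_t=\phi(z)\sum_{j\ge0}z^jEY_{t+j}g_t,$$

and the last series has bounded coefficients.

*Second, $\sum_jh_j^2\le c_2^2$.* The $g_t$ are orthogonal, so Bessel's inequality bounds the sum by $E\varepsilon_t^2Eg_t^2/(E\varepsilon_tg_t)^2$. The identity $\varepsilon_tg_t=g_t^2+\theta(1-\theta)\varepsilon_t^2$ gives $E\varepsilon_tg_t\ge\|\varepsilon_t\|_2\|g_t\|_2/c_2$.

*Third, $h_j\le1$.* For $j\ge1$, (2.3) gives

$$E\varepsilon_{t+j}g_t=(1-\kappa^{-1})E\varepsilon_{t+j}^+g_t\le\theta E\varepsilon_{t+j}^+\varepsilon_t^+\le\theta E(\varepsilon_t^+)^2\le E\varepsilon_tg_t.$$

Let $\Lambda=\max_i|\lambda_i|$, so that $M(\phi)\le\max(1,\Lambda)^p$. If $\Lambda<5$, the required bound holds because $c_2\ge1$. Assume $\Lambda\ge5$, and put $s=1/\Lambda$ and $x=1/(\Lambda-3)$. Then $s<x\le1/2$. Also $s(1+s)\le x(1-x)$, since this inequality is equivalent to $\Lambda^2\ge3\Lambda+9$.

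By the third property, $J(z)=(1-z)^{-1}-H(z)$ has nonnegative coefficients, and $J(0)=0$. Evaluating $J$ at a zero of $\phi$ of modulus $s$ shows that $J(s)\ge1/(1+s)$. Thus

$$J(x)\ge\frac xsJ(s)\ge\frac{x}{s(1+s)}\ge\frac1{1-x},$$

which means $H(x)\le0$. So $H$ has a zero in $(0,x]$. By Theorem 3(a), this is not a zero of $\phi$.

Jensen's formula, applied to this additional zero together with those of $\phi$, gives

$$M(\phi)(\Lambda-3)\le\Big(\sum_jh_j^2\Big)^{1/2}\le c_2.$$

Finally $y=M(\phi)^{1/p}\le\Lambda$. Either $y\le3$, or $(y-3)^{p+1}\le y^p(\Lambda-3)\le c_2$. In both cases $y\le c_2^{1/(p+1)}+3$. □
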